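# Escaping mediocrity with depth: how linear layers remove the logarithm from one-pass SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the usual learning rates, one-pass stochastic gradient descent (SGD) on a two-layer network needs order $d\log d$ samples to learn phase retrieval in dimension $d$, and adding neurons only changes the constant. We show that adding depth changes the order. We learn Gaussian generalized linear models with a nonzero second-order signal, using $L$ orthogonally initialized $d\times d$ linear layers followed by a square activation. With batch size one, a correlation loss on bounded preprocessed labels, and layers trained one after another, projected SGD recovers the target direction from $O(d\log^{(L)}d)$ samples, where $\log^{(L)}$ is the $L$-fold iterated logarithm. For this architecture the order is optimal among all losses with bounded derivative and all learning-rate schedules obeying a stability bound, including joint training. For stable layer-wise schedules at fixed depth we find the exact prefactor. At depth $\log^*d+O(1)$ the logarithm disappears: SGD achieves weak recovery from $\alpha d$ samples for every $\alpha$ above the optimal spectral threshold. For phase retrieval with vanishing noise this is the information-theoretic threshold $1/2$, reached without using any sample twice.

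## 1 Introduction

We study the problem of learning an unknown unit vector $v\in\mathbb R^d$ from independent samples of a generalized linear model:
$$x\sim\mathcal N(0,I_d),\qquad z=v^\top x,\qquad y\sim P(\cdot\mid z).\tag{1}$$
The channel $P$ is known and does not depend on $d$. The main example is phase retrieval, where $y$ equals $z^2$ plus Gaussian noise of variance $\Delta$. The model is *hard* when $\mathbb E[z\mid y]=0$, so that no function of the label correlates with $z$. The next available signal is of second order, and is measured by
$$\zeta(y)=\mathbb E[z^2-1\mid y],\qquad \alpha_c=\frac1{\mathbb E[\zeta^2]}.\tag{2}$$
We assume throughout that $\alpha_c<\infty$. For phase retrieval, $1/2\le\alpha_c\le(2+\Delta)/4$. The following is known about *weak recovery*, meaning a correlation with $v$ that stays positive as $d\to\infty$.

- Given all $n=\alpha d$ samples at once, the best spectral method succeeds exactly when $\alpha>\alpha_c$ [2, 3]. For phase retrieval with vanishing noise and uniformly random $v$, no estimator succeeds when $\alpha<1/2$ [2]; see also [4].
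- One-pass SGD on a single neuron, with step size $O(1/d)$, needs order $d\log d$ samples for phase retrieval [5, 6]. It spends almost all of them on a plateau near the initialization.
- Arnaboldi, Krzakala, Loureiro and Stephan [1] called leaving this plateau *escaping mediocrity*, and asked whether overparametrization shortens it. Their ODE analysis of two-layer quadratic networks gives $\frac{12+\Delta}{4}d\log d$ samples for one neuron and $\frac{2+\Delta}{4}d\log d$ at infinite width. They concluded that the gain is only a constant factor. Related dynamics are studied in [7].
- Kovačević et al. [8] removed the logarithm by reusing the data, through full-batch gradient descent with a truncated activation.

This leaves open whether the logarithm is caused by the single pass or by the architecture. We show that a change of architecture can remove it, and can close the entire gap to $\alpha_c$. We use the network
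$$f_\Theta(x)=\frac1d\,|W_L\cdots W_1x|^2,\qquad W_\ell\in\mathbb R^{d\times d}.\tag{3}$$
For $L=1$ this is the two-layer network of [1], with width $d$ and a fixed second layer. Larger $L$ adds parameters but no new functions.

**Summary of results —** All statements concern projected one-pass SGD with batch size one, as $d\to\infty$. The upper bounds train the layers one after another, with correlation losses on bounded functions of the label. The lower bounds assume a loss with bounded derivative and *stable* learning rates, which generalize the step size $O(1/d)$.

- The sample complexity of (3) is $\Theta(d\log^{(L)}d)$. Thus one extra layer gives $d\log\log d$, and each further layer takes another logarithm. The lower bound allows adaptive learning rates and simultaneous training of all layers. The constants do not depend on $L$, and the lower bound applies whenever $\log^{(L)}d$ exceeds a constant (Theorem 2).
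- For fixed $L$, layer-wise training, and losses with Lipschitz derivative, the best prefactor is exactly $\alpha_c$ (Theorem 3).
- With $L=\log^*d+O(1)$ layers, any $\alpha>\alpha_c$ suffices for weak recovery, with an explicit overlap. This depth is necessary for linear sample complexity, up to an additive constant (Theorem 4).

For comparison, Proposition 1 shows that no width removes the logarithm from a two-layer network with a smooth activation and a bounded second layer.

**Further related work —** Linear layers are known to change and sometimes accelerate gradient dynamics [9, 10]. Known advantages of depth in learning include results for hierarchical targets [11, 12, 13]. Here a single neuron already represents the phase retrieval target. A spike in the input covariance is known to make single-index models easier [14, 15]. Our upper bound has each layer create such a spike for the next one. Sharp thresholds for full-batch training of two-layer networks are derived in [16], and lower bounds for one-pass SGD beyond the spherical setting in [17].

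Several ingredients of our proofs are borrowed. Training one layer is a matrix form of Oja's rule [18], which we analyze as a noisy power method [19, 20]. The rank-one update of Section 5 is the log-determinant projection used in kernel learning [21]. The label transformation that it produces is from the family of Mondelli and Montanari [2].

## 2 Projected SGD for deep quadratic networks

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Set
$$\Lambda_0=d,\qquad \Lambda_j=\log^{(j)}d=\max(1,\log\Lambda_{j-1}),\qquad \log^*d=\min\{j:\Lambda_j=1\}.$$

**Update rule —** Each $W_\ell$ starts at an arbitrary orthogonal matrix. Let
$$F_\ell=W_{\ell-1}\cdots W_1,\qquad B_\ell=W_L\cdots W_{\ell+1},\qquad U=W_L\cdots W_1,\qquad h_\ell=F_\ell x,$$
where empty products equal $I$. At each step $\nu$ we draw a fresh sample and compute $r=r(y,f_\Theta(x))$, where $r(y,f)=-\partial_f\mathcal L(y,f)$ for a loss $\mathcal L$. Each layer takes a gradient step with learning rate $\gamma_\ell/2\ge0$ and is projected back to its sphere:
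$$\widetilde W_\ell=W_\ell+\frac{\gamma_\ell}{d}\,r\,B_\ell^\top B_\ell W_\ell\,h_\ell h_\ell^\top,\qquad W_\ell\leftarrow\frac{\sqrt d\,\widetilde W_\ell}{\|\widetilde W_\ell\|_F}.\tag{4}$$

**Losses —** A loss is *regular* if $|r|\le1$ and $r$ is $1$-Lipschitz in $f$. Other constants can be absorbed in the learning rate. Examples are the Huber loss and the *correlation loss* $-T(y)f$ with $|T|\le1$. We call such a $T$ *admissible* if $\mathbb E T=0$ and $\mathbb E[T\zeta]>0$. For phase retrieval, a clipped, centered and rescaled label is admissible.

Up to a term independent of $f$, the correlation loss is the limit of the square loss $(T(y)-af)^2/(2a)$ as $a\to0$. By continuity of the finitely many updates, our upper bounds also hold for that loss when the readout $a=a(d)$ is small enough.

**Schedules —** Learning rates may depend on the layer, the step and all earlier samples. A schedule is *$\Gamma$-stable* if
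$$\gamma_\ell\,\|B_\ell\|^2\le\Gamma\qquad\text{for every layer and step}.\tag{5}$$
This bounds the matrix $\gamma_\ell B_\ell^\top B_\ell$, which acts as the learning rate in (4). For $L=1$ it is the scaling of [1, 5].

A schedule is *layer-wise* if it trains only $W_1$, then only $W_2$, and so on. The layers above the trained one are then orthogonal, so (5) reads $\gamma_\ell\le\Gamma$. The schedules we construct have deterministic phase lengths. They depend on the weights only through one norm of $F_\ell$, evaluated when the training of layer $\ell$ starts.

**Overlap —** We measure progress by
$$m^2=\frac{|Uv|^2}{\|U\|_F^2}.$$
This is the mean squared cosine between $v$ and the rows of $U$, with rows weighted by their squared norms. Initially $m^2=1/d$. For phase retrieval, the normalized predictor $\hat f(x)=|Ux|^2/\|U\|_F^2$ satisfies
$$1-2m^2\le\tfrac12\mathbb E(\hat f-z^2)^2\le2(1-m^2).$$

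## 3 The role of width

Consider a two-layer network $f(x)=\frac1p\sum_{j\le p}a_j\varphi(w_j^\top x)$, with each $w_j$ initialized uniformly on the unit sphere. Projected SGD replaces $w_j$ by the normalization of
$$w_j+\frac{\gamma_j}{d}\,r\,\varphi'(w_j^\top x)\,x,$$
where $\gamma_j$ includes the factor $a_j$.

**Proposition 1.** *Assume $\mathbb E[z\mid y]=0$ and a regular loss. Let $|\varphi'(0)|,\ \sup|\varphi''|,\ |a_j|,\ |\gamma_j|\le\Gamma$, where $a_j$ and $\gamma_j$ may depend on earlier samples. There is $C=C(\Gamma)$ such that, for every width $p$, after $n$ steps*
$$\mathbb E\Big[\frac1p\sum_j(w_j^\top v)^2\Big]\le\frac2d\,e^{Cn/d}.$$

So the $d\log d$ barrier of [1] persists for any growth of $p$ with $d$, and for any way of training a bounded second layer. The proof, in Appendix B, is a drift argument of the kind used in [5, 17].

## 4 The role of depth

### 4.1 Each layer takes a logarithm

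**Theorem 2.** *The following hold for every depth $L=L(d)\ge1$, with constants independent of $L$.*

*(i) For every admissible $T$ and $\varepsilon>0$ there is $C$ such that SGD on the loss $-T(y)f$, with a $1$-stable layer-wise schedule, reaches $m^2\ge1-\varepsilon$ w.h.p. within $Cd\log^{(L)}d$ steps.*

*(ii) For every $\Gamma$ there is $c>0$ with the following property. If $\log^{(L)}d\ge1/c$, then for any $\Gamma$-stable schedule and any sequence of losses with $|r|\le1$, w.h.p. $m^2\le d^{-1/2}$ during the first $cd\log^{(L)}d$ steps.*

The mechanism is as follows. After $td$ steps on the first layer, $W_1^\top W_1$ has a spike of height $R=e^{\Theta(t)}$ in a direction close to $v$. For bounded $t$ this has no visible effect on the risk, since $m^2\approx R/d$. A two-layer network must wait until $R$ is of order $d$, which takes $t\asymp\log d$.

A second layer sees the inputs $W_1x$, whose covariance has effective rank about $d/R$. It therefore needs only about $d/R$ samples to multiply the spike by a constant. With $d$ samples it turns $R$ into $e^{\Theta(R)}$. Every further layer exponentiates again, so the first layer only has to reach $R\asymp\log^{(L-1)}d$. Appendix C makes this precise. Appendix D shows that no stable schedule grows faster than such a tower.

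### 4.2 The exact prefactor

For a bounded function $T$ with $\mathbb E[T\zeta]\ne0$, put
$$\alpha_T=\frac{\mathbb E[T^2]}{(\mathbb E[T\zeta])^2}.$$
By Cauchy–Schwarz, $\alpha_T\ge\alpha_c$. Truncating, centering and rescaling $\zeta$ shows that $\alpha_c$ is the infimum over admissible $T$.

**Theorem 3.** *Fix $L\ge1$ and $\varepsilon\in(0,1)$.*

*(i) For every admissible $T$ there is $\Gamma$ such that SGD on the loss $-T(y)f$, with a $\Gamma$-stable layer-wise schedule, reaches $m^2\ge1-\varepsilon$ w.h.p. within $(1+\varepsilon)\alpha_T\,d\log^{(L)}d$ steps.*

*(ii) Fix $\Gamma$ and a regular loss, and let $T=r(\cdot,1)$. For any $\Gamma$-stable layer-wise schedule, the maximum of $m^2$ over the first $(1-\varepsilon)\alpha_T\,d\log^{(L)}d$ steps tends to zero in probability. If $\mathbb E[T\zeta]=0$, this holds with any constant in place of $\alpha_T$.*

For phase retrieval with a clipped and centered label, $\alpha_T$ tends to $(2+\Delta)/4$ as the clipping is removed. This is the infinite-width constant of [1]. The same constant thus governs every fixed depth, and at $\Delta=0$ it equals the weak recovery threshold. The proof is in Appendix E.

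## 5 Escaping mediocrity at the spectral threshold

Theorem 2 gives $n=O(d)$ at depth $\log^*d$. A constant number of additional layers brings the ratio $n/d$ arbitrarily close to $\alpha_c$.

**Theorem 4.** *Let $\alpha>\alpha_c$ and $\varepsilon>0$. There are constants $K,\Gamma$ and two correlation losses with bounded label functions such that the following holds for all $L\ge\log^*d+K$. A $\Gamma$-stable layer-wise schedule, which uses the first loss for $K$ layers and the second afterwards, reaches w.h.p.*
$$m^2\ \ge\ \frac{\alpha-\alpha_c}{\alpha+\alpha_c^2\,\mathbb E[\zeta^3]}-\varepsilon\tag{6}$$
*within $\alpha d$ steps.*

*Conversely, for all $\alpha$ and $\Gamma$ there is $K'$ such that, if $L\le\log^*d-K'$, every $\Gamma$-stable schedule with $|r|\le1$ has $m^2\le d^{-1/2}$ w.h.p. during the first $\alpha d$ steps.*

The fraction in (6) is positive. For noiseless phase retrieval it equals $(\alpha-\frac12)/(\alpha+2)$.

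To see where the threshold comes from, imagine spending one fresh layer on each sample. Let $\Sigma$ be the Gram matrix of the product of the trained layers, ignoring projections, and suppose $x^\top\Sigma x\approx d$. A step with $\gamma r=\sqrt{1+\rho(y)}-1$ adds approximately $\rho\,\Sigma xx^\top\Sigma/d$ to $\Sigma$. This is a Sherman–Morrison update, so after $n$ steps
$$\Sigma\approx\Big(I-\frac1d\sum_{i\le n}\frac{\rho(y_i)}{1+\rho(y_i)}\,x_ix_i^\top\Big)^{-1}.\tag{7}$$
The network then holds the resolvent of the matrix used by spectral methods.

If $\mathbb E\rho=0$, the spike $R=v^\top\Sigma v$ and the bulk statistic $Q=\operatorname{tr}(\Sigma^2)/d$ obey closed equations in the time $t=n/d$:
$$\dot R=\mathbb E[\rho\zeta]\,R^2,\qquad \dot Q=\mathbb E[\rho^2]\,Q^2,\qquad R(0)=Q(0)=1.$$
For $\rho=\theta\zeta$ with $0<\theta<1$, the spike diverges at $t=\alpha_c/\theta$, while the bulk is still finite.

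Appendix F proves that a constant number of layers tracks (7) until $R$ is any prescribed constant. From there, $\log^*d$ more layers finish the task with an arbitrarily small multiple of $d$ samples.

## 6 Conclusion

The logarithmic cost of escaping mediocrity is not forced by the single pass. Under stable learning rates, the network (3) needs $\Theta(d\log^{(L)}d)$ samples at fixed depth, and it reaches the optimal spectral threshold at depth $\log^*d+O(1)$.

These are asymptotic statements about sample complexity. The network has $Ld^2$ parameters, and we have not optimized $K$. We leave open whether the upper bounds hold for the square loss on unclipped labels, and whether unstable learning rates or nonlinear hidden layers allow $n=O(d)$ at constant depth.

## Appendix A. Random matrix estimates

Throughout the appendices $d$ is large, and $C,c$ denote positive constants that may change from line to line.

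**Lemma A.1.** *Let $G$ have columns $g_i=A_ix_i$, $i\le k$, where $x_i$ is standard Gaussian and independent of the past, and $A_i$ is determined by the past. Suppose $\|A_i\|_F\le a$ and $\|A_i\|\le b$. Then $\|G\|\le C(a+b\sqrt{k+u})$ with probability at least $1-2e^{-u}$.*

*Proof.* Let $u'=u+3k$ and $\varrho=a+b\sqrt{2u'}$. By Gaussian concentration, $\max_i|g_i|\le\varrho$ except with probability $ke^{-u'}$. Fix a unit vector $\beta\in\mathbb R^k$ and put $M_j=\sum_{i\le j}\beta_ig_i$. Then
$$|M_j|^2=\sum_{i\le j}\beta_i^2|g_i|^2+2\sum_{i\le j}\beta_iM_{i-1}^\top g_i.$$
Stop when $|M_j|$ first exceeds $3\varrho$. The stopped second term has conditionally Gaussian increments with total variance at most $36\varrho^2b^2$. It is therefore at most $6\varrho b\sqrt{2u'}\le6\varrho^2$, except with probability $e^{-u'}$. This gives $|M_j|^2\le7\varrho^2$ at the stopping time, so stopping does not occur. A union bound over a $1/2$-net of size $5^k$ gives $\|G\|\le6\varrho$. ∎

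**Lemma A.2.** *Let $F$ be fixed, with $\|F\|=1$ and $\|F\|_F^2=\tau$. Let $H$ have columns $h_i=Fx_i$, $i\le k\le d^2$, and let $N$ be the strictly upper triangular part of $H^\top H$. With $k'=k+\log^3d$, with probability at least $1-d^{-10}$,*
$$\|N\|+\|H^\top H-\tau I\|\le C(\sqrt{\tau k'}+k').$$

*Proof.* By Bernstein's inequality, the diagonal entries are within $C(\sqrt{\tau\log d}+\log d)$ of $\tau$.

Write $N=\sum_jN_j$, where $N_j$ collects the blocks $H_J^\top H_{J'}$ for which $J$ and $J'$ are the left and right halves of a dyadic interval of length $2^{j+1}$. Each $N_j$ is block diagonal. Apply Lemma A.1 to $H_J$, and then conditionally to $H_J^\top H_{J'}$. A union bound gives
$$\|N_j\|\le C\big(\sqrt\tau+\sqrt{2^j+\log d}\big)\sqrt{2^j+\log d}.$$
Sum over $j\le\log_2k$. ∎

Products over samples are always ordered with the earliest sample on the left. Expanding such a product gives, for $\Phi=\operatorname{diag}(\phi_i)$,
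$$\prod_{i\le k}(I+\phi_ih_ih_i^\top)=I+H\Phi(I-N\Phi)^{-1}H^\top.\tag{8}$$

## Appendix B. Two-layer networks: proof of Proposition 1

Condition on the past. Put $m_j=w_j^\top v$, $\lambda_j=w_j^\top x$, $\Psi=\frac1p\sum_jm_j^2$ and $g_j=\gamma_jr\varphi'(\lambda_j)/d$.

The vector $x^\perp=x-zv$ is independent of $(y,z)$, and $\mathbb E[z\mid y]=0$. Hence $r(y,f(x^\perp))\,\varphi'(w_j^\top x^\perp)\,z$ has mean zero. The assumptions also give
$$|\varphi'(\lambda_j)-\varphi'(w_j^\top x^\perp)|\le\Gamma|m_jz|,\qquad\|f(x)-f(x^\perp)\|_{L^2}\le C\sqrt\Psi.$$
It follows that $|\mathbb E[g_jz]|\le C(|m_j|+\sqrt\Psi)/d$.

The event $|g_j\lambda_j|>1/2$ has probability at most $Ce^{-cd}$. Outside it, $|w_j+g_jx|\ge1+g_j\lambda_j$, so the new value of $m_j^2$ is at most $(m_j+g_jz)^2(1+6|g_j\lambda_j|)$. Taking expectations and averaging over $j$ gives
$$\mathbb E\,\Psi_{\rm new}\le(1+C/d)\Psi+C/d^2.$$
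The claim follows because $\mathbb E\Psi=1/d$ initially. ∎

## Appendix C. The cascade: proof of Theorem 2(i)

Fix an admissible $T$ and put $\mu=\mathbb E[T\zeta]\in(0,1]$. Then $\mathbb E[Txx^\top]=\mu vv^\top$. We describe a product $F$ of trained layers by its alignment and its effective dimension:
$$q(F)=\frac{|Fv|^2}{\|F\|^2},\qquad D(F)=\frac{\max(d,\|F\|_F^2)}{|Fv|^2}.$$
The untrained layers are orthogonal, so $m^2\ge1/D(F)$.

Train the next layer, initially equal to $O$, for $n$ steps at rate $\gamma$. By (4), the new product is
$$F'=\frac{\sqrt d\,OPF}{\|P\|_F},\qquad P=\prod_{i\le n}\Big(I+\frac\gamma dT(y_i)Fx_ix_i^\top F^\top\Big).$$
Let $s_1\ge s_2$ be the top two singular values of $P$, let $w$ be its top right singular vector, and put $\hat v=Fv/|Fv|$.

**Lemma C.1 (one layer).** *Suppose $q(F)\ge q_0$ and $D(F)\le D\le d$. Let $\varepsilon\le1/40$ and $t\ge2\log(1/\varepsilon)$. One can choose $\gamma\le1$ and*
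$$n\le C_0\,\varepsilon^{-3}(D+\log^3d)\,t,\qquad C_0=C_0(\mu q_0),$$
*such that, provided $n\le d^2$, the following hold with probability at least $1-d^{-7}$.*

*(a) $s_2^2\le e^{-t}s_1^2$, $(w^\top\hat v)^2\ge1-\varepsilon$, and the angle between $P\hat v$ and $\hat v$ is at most $\pi/4$.*

*(b) $q(F')\ge(1-\varepsilon)q(F)$ and $D(F')\le\big(1/q(F)+e^{-t}D\big)/(1-\varepsilon)$.*

*Proof.* For a small absolute constant $c$, set
$$\delta=c\varepsilon\mu q_0,\qquad k=\lceil\delta^{-2}(D+\log^3d)\rceil,\qquad J=\Big\lceil\frac t{\delta\mu q_0}\Big\rceil,\qquad \gamma=\frac{\delta d}{k\|F\|^2},$$
and $n=kJ$. Since $D\|F\|^2\ge d$, we have $\gamma\le1$. Split $P=P_1\cdots P_J$ into blocks of $k$ samples.

*One block.* Put $h_i=Fx_i/\|F\|$ and $\phi_i=\delta T(y_i)/k$. Lemma A.2 applies with $\tau\le D$ and gives $\|H\|^2+\|N\|\le Ck$. By (8), the block is within $C\delta^2$ of $I+H\Phi H^\top$ in operator norm.

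We now use the covariance bound of [22, Theorem 9]. It concerns $k$ i.i.d. centered vectors with covariance $\Sigma$ whose linear forms have sub-Gaussian norm at most a constant times their standard deviation. If $u\ge1$ and $k\ge\operatorname{tr}\Sigma/\|\Sigma\|+u$, then with probability at least $1-e^{-u}$ their empirical covariance is within
$$C\|\Sigma\|\sqrt{(\operatorname{tr}\Sigma/\|\Sigma\|+u)/k}$$
of $\Sigma$. Apply it with $u=10\log d$ to the vectors $h_i$, and to the vectors $\sqrt{2+T(y_i)}\,h_i$ multiplied by independent signs. Writing $T=(2+T)-2$, we obtain
$$\Big\|\frac1k\sum_iT(y_i)h_ih_i^\top-\mu q(F)\hat v\hat v^\top\Big\|\le C\delta.$$
So, with the stated probability, every block satisfies
$$\|P_j-I-g\hat v\hat v^\top\|\le C\delta^2\le\varepsilon g,\qquad g=\delta\mu q(F)\le1.$$

*The product.* Consider the cone of vectors $u$ with $|u^\perp|\le4\varepsilon\,\hat v^\top u$, where $u^\perp$ is the component orthogonal to $\hat v$. Take $u$ in this cone with $\hat v^\top u=1$. Then
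$$\hat v^\top P_ju\ge1+g-2\varepsilon g,\qquad|(P_ju)^\perp|\le4\varepsilon+2\varepsilon g.$$
Hence $P_j$ preserves the cone, and so does $P_j^\top$. Therefore $P\hat v$ and $P^\top\hat v$ lie in the cone, and
$$s_1\ge\hat v^\top P\hat v\ge(1+g-2\varepsilon g)^J.$$
The product of the top two singular values is submultiplicative, so
$$s_1s_2\le\big[(1+g+\varepsilon g)(1+\varepsilon g)\big]^J\le e^{-gJ/2}(1+g-2\varepsilon g)^{2J}.$$
It follows that $s_2\le e^{-t/2}\,\hat v^\top P\hat v$.

The component of $P^\top\hat v$ orthogonal to $w$ has norm at most $s_2\le\varepsilon|P^\top\hat v|$. The sine of the angle between $w$ and $\hat v$ is thus at most $5\varepsilon$. This proves (a).

For (b), combine $|PFv|^2\ge(1-\varepsilon)s_1^2|Fv|^2$ with
$$\|PF\|\le s_1\|F\|,\qquad\|PF\|_F^2\le s_1^2\|F\|^2+s_2^2\|F\|_F^2,\qquad\|P\|_F^2\le s_1^2+ds_2^2,$$
and note that $1/|Fv|^2\le D/d\le1/q(F)$. ∎

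**Lemma C.2 (many layers).** *For $\varepsilon\le1/40$ and $q_0>0$ there is $C_1=C_1(\varepsilon,q_0,\mu)$ with the following property. If $j\ge1$, $q(F)\ge q_0$ and $D(F)\le d/(C_1\Lambda_j)$, then training at most $j$ further layers, with rates at most $1$ and at most $\varepsilon d$ samples in total, gives $m^2\ge(1-\varepsilon)q(F)$ w.h.p.*

*Proof.* We may assume $j\le\log^*d$. Let $a>0$ be a small constant, and define $D_0=d/(C_1\Lambda_j)$ and
$$\varepsilon_i=2^{-i-2}\varepsilon,\qquad t_i=\min\Big(2\log d,\ \frac{a\,d}{16^iD_{i-1}}\Big),\qquad D_i=\max\big(\sqrt d,\ 4e^{-t_i}D_{i-1}\big).$$
Train the $i$-th new layer by Lemma C.1 with parameters $(q_0/2,D_{i-1},\varepsilon_i,t_i)$. Stop after the first layer for which $t_i=2\log d$.

Choose $C_1$ so that $A=aC_1/16$ is at least $64$ and at least $2\log(8/\varepsilon)$. Then $t_1=\min(2\log d,A\Lambda_j)$. Before stopping, and for $i<j$,
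$$t_{i+1}\ge\min\big(2\log d,\ t_ie^{t_i}/64\big)\ge\min(2\log d,\ e^{t_i}).$$
Since $e^{A\Lambda}\ge Ae^\Lambda$ for $\Lambda\ge1$, induction gives $t_i\ge\min(2\log d,A\Lambda_{j+1-i})$. We therefore stop after at most $j$ layers. The same growth gives $t_i\ge2\log(1/\varepsilon_i)$, as Lemma C.1 requires.

By part (b) of that lemma, the alignment stays above $(1-\varepsilon/4)q(F)$, and the effective dimension after layer $i$ is at most $D_i$. Layer $i$ uses at most
$$2C_0\varepsilon_i^{-3}D_{i-1}t_i\le128\,C_0\,a\,\varepsilon^{-3}2^{-i}d$$
samples, which is at most $2^{-i}\varepsilon d$ for small $a$. At the last layer $e^{-t_i}D_{i-1}\le1/d$, so (b) gives $m^2\ge(1-\varepsilon)q(F)$. ∎

*Proof of Theorem 2(i).* Apply Lemma C.1 to the first layer, with $F=I$, $q_0=1$ and $D=d$. If $L=1$, take $t=2\log d$.

If $L\ge2$, let $C_1=C_1(\varepsilon,1/2,\mu)$ and take $t=\log(4C_1\Lambda_{L-1}/\varepsilon^2)\le C\Lambda_L$. This uses $O(d\Lambda_L)$ samples and gives $q(W_1)\ge1-\varepsilon$ and $D(W_1)\le d/(C_1\Lambda_{L-1})$. Now apply Lemma C.2 with $j=L-1$. In both cases $m^2\ge1-2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

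## Appendix D. Stable schedules: proof of Theorem 2(ii)

Constants in this appendix depend only on $\Gamma$. Let $\pi_\ell=\sqrt d/\|\widetilde W_\ell\|_F$ be the projection factor.

**Lemma D.1.** *There is $C_\Gamma\ge1$ such that the following holds. Let $\alpha\ge1$, $n\le\alpha d$ and $1\le b'\le b$, and suppose*
$$\theta=C_\Gamma\,\alpha\,(bb')^2\le\tfrac14\log d.$$
*Outside an event of probability $d^{-5}$, if $\|F_\ell\|\le b$ and $\|F_\ell\|_F\le b'\sqrt d$ up to step $n$, then up to step $n$ we have $\|W_\ell\|\le e^\theta$ and*
$$|h_\ell|\le2b'\sqrt d,\qquad|W_\ell h_\ell|\le2b\sqrt d,\qquad|\log\pi_\ell|\le C(bb')^2/d.\tag{9}$$

*Proof.* Drop the index $\ell$. Stop the process when a hypothesis on $F$ fails or when $\|W\|>e^\theta$. Before that time, $\|WF\|_F\le b\sqrt d$ and $\|WF\|\le bd^{1/4}$. Gaussian concentration gives the first two bounds in (9).

Put $g=\gamma B^\top BWh$. By stability, $|g|\le\Gamma|Wh|$. Hence
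$$\big|\|\widetilde W\|_F^2-d\big|\le\frac2d|g||Wh|+\frac1{d^2}|g|^2|h|^2\le C(bb')^2,$$
which gives the third bound.

Split time into blocks of length $k=\lfloor cd/(bb')^2\rfloor$, and note that $k\ge\log d$. For small $c$, any product of projection factors within a block is at most $1.1$.

Suppose $\|W\|\le\omega$ at the start of a block, and also stop when $\|W\|>2\omega$. Let $G$ and $H$ have as columns the vectors $g$ and $h$ of this block, set to zero after stopping. Each column is a matrix determined by the past applied to a fresh Gaussian vector. Lemma A.1 gives
$$\|G\|\le Cb(\sqrt d+\omega\sqrt k),\qquad\|H\|\le C(b'\sqrt d+b\sqrt k)\le Cb'\sqrt d.$$
At every time in the block, up to and including the stopping time,
$$W=\pi W_{\rm start}+\tfrac1dGZH^\top,$$
where $\pi\le1.1$ and $Z$ is diagonal with $\|Z\|\le1.1$. Here we used only $|r|\le1$. Consequently
$$\|W\|\le1.1\,\omega+Cbb'+C\sqrt c\,\omega\le2\omega,$$
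provided $c$ is small and $\omega\ge C'bb'$.

Starting from $\omega=C'bb'$, the bound at most doubles in each of at most $1+2\alpha(bb')^2/c$ blocks. For large $C_\Gamma$ it stays below $e^\theta$. ∎

**Operator norms —** Take $c=1/(20C_\Gamma)$ and $\alpha=c\Lambda_L\ge1$. Put $\theta_\ell=\Lambda_{L+1-\ell}/20$, so that $\theta_{\ell+1}\ge2\theta_\ell$. We show by induction that $\|W_\ell\|\le e^{\theta_\ell}$ up to step $\alpha d$.

For $\ell=1$, use Lemma D.1 with $b=b'=1$. For $\ell\ge2$, use it with $b=b'=e^{2\theta_{\ell-1}}=\Lambda_{L+1-\ell}^{1/10}$. Since $\Lambda_L\le\log\Lambda_{L+1-\ell}\le\Lambda_{L+1-\ell}^{3/5}$,
$$C_\Gamma\alpha b^4=\tfrac1{20}\Lambda_L\Lambda_{L+1-\ell}^{2/5}\le\theta_\ell.$$
There are fewer than $\log^*d$ layers, so w.h.p. $\|U\|^2\le e^{4\theta_L}=d^{1/5}$ throughout.

**The Frobenius norm —** It remains to show that $\|U\|_F^2\ge d^{1-o(1)}$. This is immediate for $L=1$. For $L\ge2$, put $b=(\log d)^{1/10}$, which bounds any product of norms of distinct layers below $L$.

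Tildes denote products of the matrices $\widetilde W_\ell$. Telescoping gives
$$\widetilde U-U=\frac rd\sum_\ell\gamma_\ell B_\ell B_\ell^\top Ux\,(\widetilde F_\ell^\top h_\ell)^\top,\qquad \widetilde F_\ell-F_\ell=\sum_{j<\ell}\widetilde W_{\ell-1}\cdots\widetilde W_{j+1}(\widetilde W_j-W_j)F_j.$$
By the second identity and (9), $\widetilde F_\ell^\top h_\ell$ is a linear combination of the vectors $F_j^\top F_jx$, $j\le\ell$, with coefficients of size at most $Cb^3$. The first identity and stability then give
$$\|\widetilde U\|_F^2\ge\|U\|_F^2\Big(1-\frac{CLb^3}dY\Big),\qquad Y=\frac{|Ux|\sum_j|UF_j^\top F_jx|}{\|U\|_F^2}.$$
While the norm bounds hold, $Y$ has conditional mean at most $Lb^2$. Also, w.h.p. $Y\le CLb^2\log d$ at all steps, so each factor is close to one.

Take logarithms, sum over steps, and add the projection factors from (9). By Markov's inequality,
$$\max_{\nu\le\alpha d}\log\frac d{\|U\|_F^2}=O_{\mathbb P}(\alpha L^2b^5).$$
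This is $o_{\mathbb P}(\log d)$, because $\alpha\le\log\log d$ and $L\le\log^*d$. Therefore $m^2\le\|U\|^2/\|U\|_F^2\le d^{-1/2}$ w.h.p. ∎

## Appendix E. The prefactor: proof of Theorem 3

Put $\lambda=1/\alpha_T$. If $\mathbb E[T\zeta]=0$, let $\lambda$ be any positive constant. In both cases
$$2\gamma\,\mathbb E[T\zeta]-\gamma^2\,\mathbb E[T^2]\le\lambda\qquad\text{for all }\gamma.\tag{10}$$

### E.1 Growth of the first layer

**Lemma E.1.** *Take a regular loss with $T=r(\cdot,1)$ and a $\Gamma$-stable layer-wise schedule. Fix $\eta\in(0,1)$. Suppose $n/d\to\infty$ and $\omega^2=e^{(1+\eta)\lambda n/d}\le d^{1-\eta}$. Then w.h.p. $\|W_1\|\le\omega$ up to step $n$.*

*Proof.* Write $W=W_1$, and stop when $\|W\|>\omega$ or when the training of $W$ ends. Before stopping, $f=|Wx|^2/d$ has conditional mean one, and $\|W^\top W\|_F/d\le d^{-\eta/2}$. So w.h.p., at all these steps,
$$|f-1|+\big||x|^2/d-1\big|+z^2/d\le d^{-\eta/4}.$$
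On this event $r=T(y)+o(1)$. With $\chi=2\gamma T+\gamma^2T^2$, the projection factor satisfies $\log\pi_1^2=-(\chi+o(1))/d$.

Fix a unit vector $a$ and let $u=W^\top a$. It evolves as $u\mapsto\pi_1\big(u+\frac\gamma dr(u^\top x)x\big)$. For a large constant $A$, consider the potential
$$V(u)=|u|^2+A(u^\top v)^2.$$
Expanding the square shows that, on the event above, $\log V$ increases in one step by at most $X/d$, where
$$X=\frac{\chi\,(u^\top x)^2+2\gamma A\,T\,(u^\top v)(u^\top x)z}{V(u)}-\chi+o(1)\Big(1+z^2+\frac{(u^\top x)^2}{V(u)}\Big).$$
The $o(1)$ factor is deterministic and does not depend on $a$.

Given the past, $X$ is sub-exponential with norm bounded in terms of $A$ and $\Gamma$. Its conditional mean is
$$\frac{(u^\top v)^2}{V(u)}\Big(\mathbb E[\chi\zeta]+A\big(2\gamma\mathbb E[T\zeta]-\gamma^2\mathbb E[T^2]\big)\Big)+o(1).$$
By (10) this is at most $\lambda+C/A+o(1)$, hence at most $(1+\eta/3)\lambda$ for large $A$.

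By the maximal Bernstein inequality for martingales, all partial sums of $X$ are at most $(1+2\eta/3)\lambda n$, except with probability $e^{-cn}$. Since $n/d\to\infty$, we may take a union bound over a $1/2$-net of $5^d$ vectors $a$. Up to and including the stopping time,
$$\|W\|^2\le4(1+A)\,e^{(1+2\eta/3)\lambda n/d}<\omega^2.\qquad∎$$

### E.2 Lower bound

Let $\alpha=(1-\varepsilon)\Lambda_L/\lambda$. Lemma E.1 with small $\eta$ gives $\|W_1\|^2\le b^2:=\Lambda_{L-1}^{1-\varepsilon/2}$ up to step $\alpha d$. For $L=1$ this yields $m^2\le d^{-\varepsilon/2}$.

For $L\ge2$, apply Lemma D.1 to the second layer with this $b$ and with $b'=1$. In the notation of Appendix D,
$$\log\|W_1\|\le\theta_2/2,\qquad\log\|W_2\|\le C\Lambda_L\Lambda_{L-1}^{1-\varepsilon/2}\le\theta_2.$$
The induction of Appendix D continues from $\ell=3$, because $C\Lambda_L\Lambda_{L+1-\ell}^{2/5}\le\theta_\ell$ for fixed $L$ and large $d$. Hence $\|U\|^2\le d^{1/5}$.

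For $L\ge3$, the Frobenius estimate of Appendix D applies unchanged. For $L=2$, we have $\|U\|_F^2=d$ while $W_1$ is trained. Afterwards $\widetilde F_2=F_2$, so the factor $b^3$ in that estimate is absent, and $|\log\pi_2|\le Cb^2/d$. The total decrease of $\log\|U\|_F^2$ is then $O_{\mathbb P}(\alpha b^2)=o_{\mathbb P}(\log d)$. In all cases $m^2\to0$, which proves (ii). ∎

### E.3 Upper bound

We may assume $\varepsilon\le1/40$. Let $R=d$ if $L=1$. Otherwise let $R=C_1\Lambda_{L-1}$, with $C_1=C_1(\varepsilon,1/2,\mu)$ from Lemma C.2. In both cases $\log R=(1+o(1))\Lambda_L$. Fix a small $\eta<1/4$. We train the first layer in two stages.

**Growth —** Take $\gamma=\mathbb E[T\zeta]/\mathbb E[T^2]$, so that $\gamma\mathbb E[T\zeta]=\gamma^2\mathbb E[T^2]=\lambda$. Run $n_1=\lceil d\log R/\lambda\rceil$ steps, and let
$$V_\nu=\prod_{i\le\nu}\Big(I+\frac\gamma dT(y_i)x_ix_i^\top\Big).$$
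For $u=V_\nu^\top a$ with $a$ fixed, put $p_\nu=\mathbb E(u^\top v)^2$ and $p'_\nu=\mathbb E|u|^2-p_\nu$. Gaussian moments give
$$0\le p_{\nu+1}-\Big(1+\frac{2\lambda}d\Big)p_\nu\le\frac C{d^2}(p_\nu+p'_\nu),\qquad p'_{\nu+1}\le\Big(1+\frac\lambda d+\frac C{d^2}\Big)p'_\nu+\frac Cdp_\nu.\tag{11}$$

For $a=v$, these inequalities preserve $p'_\nu\le C'p_\nu$ when $C'$ is large. Hence $p_\nu=(1+o(1))e^{2\lambda\nu/d}$ for $\nu\le n_1$. Also $\mathbb E[v^\top V_\nu v]=(1+\lambda/d)^\nu$. By Chebyshev's inequality, $V=V_{n_1}$ satisfies $|Vv|\ge R/2$ w.h.p.

The factors are i.i.d. and symmetric, so $\mathbb E|V_\nu v|^2=\mathbb E|V_\nu^\top v|^2\le Ce^{2\lambda\nu/d}$. Summing (11) over an orthonormal basis of vectors $a$ now gives $\mathbb E\|V\|_F^2\le C(dR+R^2)$. Thus $\|V\|_F^2\le dR^{1+\eta}$ w.h.p.

Finally, $d\|V\|^2/\|V\|_F^2\le2R^{1+\eta}$ w.h.p. This is Lemma E.1 when $L\ge2$, and it is trivial when $R=d$. Altogether,
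$$\|V\|\le3R^\eta|Vv|,\qquad\|V\|_F^2\le4dR^{\eta-1}|Vv|^2.\tag{12}$$

**Alignment —** Continue training the same layer with the parameters of Lemma C.1 for $F=I$ and $t=3\eta\log R$. The layer becomes proportional to $OV'$, where $O$ is its initial value, $V'=VP$, and $P$ is independent of $V$.

By part (a) of that lemma, $Pv=\beta(v+u)$ with $\beta\ge s_1/2$, $u\perp v$ and $|u|\le1$. By rotational invariance, the direction of $u$ is uniform in $v^\perp$. So w.h.p. $|(Vv)^\top Vu|\le d^{-1/3}\|V\||Vv|$. Together with (12), this gives
$$|V'v|\ge s_1|Vv|/4.$$
Consequently
$$\|V'(I-ww^\top)\|\le s_2\|V\|\le12R^{-\eta/2}|V'v|.$$
Thus $q(W_1)\ge(w^\top v)^2-o(1)\ge1-2\varepsilon$. Moreover, $\|V'\|_F^2\le\|V'\|^2+s_2^2\|V\|_F^2$, so
$$D(W_1)\le(1-2\varepsilon)^{-1}+64\,dR^{-1-2\eta}.$$
For $L=1$ this gives $m^2\ge1-3\varepsilon$. For $L\ge2$ it gives $D(W_1)\le d/R$, and Lemma C.2 yields the same conclusion.

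The total number of samples is at most $n_1+6C_0\varepsilon^{-3}\eta\,d\log R+\varepsilon d$. For small $\eta$ this is at most $(1+\varepsilon)\alpha_Td\Lambda_L$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (i). ∎

## Appendix F. The threshold: proof of Theorem 4

The converse follows from Theorem 2(ii), since $\Lambda_L$ exceeds any given constant when $\log^*d-L$ is large enough.

For the direct part, let $\rho(y)$ be bounded, with $\inf\rho>-1$ and $\mathbb E\rho=0$. In this appendix put
$$\mu=\mathbb E[\rho z^2],\qquad\sigma^2=\mathbb E[\rho^2],\qquad\kappa=\mathbb E[\rho^2z^2],\qquad m_\rho^2=\frac{\mu-\sigma^2}{\mu-\sigma^2+\kappa},$$
and assume $\mu>\sigma^2$. The function $\phi=\rho/(1+\rho)$ is bounded, and $\sup\phi<1$. Define
$$M_\nu=I-\frac1d\sum_{i\le\nu}\phi(y_i)x_ix_i^\top.$$

### F.1 High-dimensional limit of the resolvent

**Lemma F.1.** *There is $g_0=g_0(\rho)>0$ such that the following holds w.h.p. for every fixed $t_0<1/\mu$. Uniformly in $\nu=td\le t_0d$, the matrix $M_\nu$ is positive definite, and $\Sigma_\nu=M_\nu^{-1}$ satisfies*
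$$\frac{\operatorname{tr}\Sigma_\nu}d=1+o(1),\qquad v^\top\Sigma_\nu v=R(t)+o(1),\qquad\|\Sigma_\nu\|\le\frac{R(t)}{m_\rho^2}+\frac1{g_0}+o(1),$$
*where $R(t)=1/(1-\mu t)$.*

*Proof.* **The bulk.** Let $M_\nu^\perp$ be the compression of $M_\nu$ to $v^\perp$. We first show that w.h.p. $M_\nu^\perp\succeq g_0I$ for all $\nu\le d/\mu$.

Let $G\in\mathbb R^{\nu\times(d-1)}$, $h\in\mathbb R^\nu$ and $g\in\mathbb R^{d-1}$ be independent and standard Gaussian. Gordon's min–max comparison [23, 24] gives, for any closed set $\mathcal B\subset\mathbb R^\nu$,
$$\mathbb P(Gu\in\mathcal B\text{ for some unit }u)\le2\,\mathbb P\big(\operatorname{dist}(h,\mathcal B)\le|g|\big).$$
Indeed, for compact $\mathcal B$ it compares $\min_{|u|=1,\,w\in\mathcal B}\max_{|\beta|=1}\beta^\top(Gu-w)$ with $\operatorname{dist}(h,\mathcal B)-|g|$. The closed case follows by exhaustion.

The components of the $x_i$ in $v^\perp$ form such a matrix $G$, independent of the values $\phi_i=\phi(y_i)$. Condition on these values and take for $\mathcal B$ a superlevel set of $\sum_i\phi_iw_i^2$. If $a>\max(0,\sup\phi)$ and $|w-h|\le|g|$, then
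$$\sum_i\phi_iw_i^2\le a|g|^2+\sum_i\big(\phi_iw_i^2-a(w_i-h_i)^2\big)\le a|g|^2+\sum_i\frac{a\phi_i}{a-\phi_i}h_i^2.$$
The function $\Psi(a)=\mathbb E[a\phi/(a-\phi)]$ has $\Psi(1)=0$ and $\Psi'(1)=-\sigma^2$. Since $\sigma^2<\mu$, we can fix $a$ slightly below one and $g_0>0$ such that
$$a+t\Psi(a)\le1-2g_0\qquad\text{for all }t\in[0,1/\mu].$$
By Bernstein's inequality, the upper bound on $\sum_i\phi_iw_i^2$ is below $(1-g_0)d$ except with probability $Ce^{-cd}$. A union bound over $\nu$ proves the claim.

**The summary statistics.** While $M_\nu\succ0$, define
$$\tau=\frac{\operatorname{tr}\Sigma}d,\qquad Q=\frac{\operatorname{tr}\Sigma^2}d,\qquad R=v^\top\Sigma v,\qquad b=v^\top\Sigma^2v.$$
Block inversion gives $\Sigma=\Sigma vv^\top\Sigma/R+(M^\perp)^{-1}$, with the last term extended by zero on $v$. Therefore
$$\|\Sigma\|\le b/R+1/g_0.\tag{13}$$
We claim that the four statistics converge uniformly on $[0,t_0]$ to the solution of
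$$\dot\tau=0,\qquad\dot Q=\sigma^2Q^2,\qquad\dot R=\mu R^2,\qquad\dot b=2\mu Rb+Q\big(\kappa R^2+\sigma^2(b-R^2)\big),\tag{14}$$
with all initial values equal to one. This solution is
$$\tau=1,\qquad Q=\frac1{1-\sigma^2t},\qquad R=\frac1{1-\mu t},\qquad\frac b{R^2}=1+\frac{\kappa t}{1-\sigma^2t}\le\frac1{m_\rho^2}.$$
Together with (13), the claim proves the lemma.

To prove it, stop when positivity fails, when $M^\perp\succeq g_0I$ fails, or when a statistic deviates from this solution by a small fixed amount. Before stopping, $\|\Sigma\|\le C$ by (13). So w.h.p., at all these steps and for $j\le3$,
$$|x^\top\Sigma^jx-\operatorname{tr}\Sigma^j|\le d^{2/3},\qquad|x^\top\Sigma^jv|\le\log d.$$
Then $1-\phi\,x^\top\Sigma x/d$ is bounded below by a positive constant, so the next matrix is again positive definite. Sherman–Morrison gives
$$\Sigma_{\nu+1}=\Sigma+\frac{\tilde\rho}d\Sigma xx^\top\Sigma,\qquad\tilde\rho=\frac\phi{1-\phi\,x^\top\Sigma x/d}=\rho+O(|\tau-1|+d^{-1/3}).$$
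In particular, $d$ times the increment of $\tau$ is $\rho Q+O(|\tau-1|+d^{-1/3})$. The terms $\rho Q$ are bounded martingale differences. Doob's and Gronwall's inequalities give $|\tau-1|\le Cd^{-1/3}$ w.h.p.

Up to uniform $o(1)$ errors, $d$ times the increments of $Q$, $R$ and $b$ are now, respectively,
$$2\rho\,\frac{\operatorname{tr}\Sigma^3}d+\rho^2Q^2,\qquad\rho\,(x^\top\Sigma v)^2,\qquad2\rho\,(x^\top\Sigma v)(x^\top\Sigma^2v)+\rho^2Q\,(x^\top\Sigma v)^2.$$
These expressions have bounded conditional variances, and their conditional means are the right sides of (14). Doob's and Gronwall's inequalities show that the deviations are $o(1)$ up to and including the stopping time. Hence w.h.p. stopping does not occur. ∎

### F.2 Finitely many layers track the resolvent

Fix $t_0<1/\mu$ and put $\psi=\sqrt{1+\rho}-1$. Train each of the first $K$ layers for $k=\lfloor t_0d/K\rfloor$ steps, with loss $-\psi(y)f$ and rate $\gamma_\ell=d/\|F_\ell\|_F^2$. Moving a constant from the loss to the rate restores the normalization $|r|\le1$.

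Up to a scalar, each layer is multiplied on the right by
$$P=\prod_{i\le k}\big(I+\psi(y_i)h_ih_i^\top\big),\qquad h_i=\frac{F_\ell x_i}{\|F_\ell\|_F}.$$
This does not depend on the scale of $F_\ell$. Let $\widehat F_j$ be the product of the first $j$ trained layers without their projection factors. Put $S_j=\widehat F_j^\top\widehat F_j$ and $\tau_j=\operatorname{tr}S_j/d$.

**Lemma F.2.** *There is $C=C(\rho,t_0)$ such that, for every sufficiently large fixed $K$, w.h.p.*
$$\|S_j-\Sigma_{jk}\|+|\tau_j-1|\le C/\sqrt K\qquad\text{for all }j\le K.$$
*Moreover, the actual product of the first $j$ layers is $\widehat F_j$ times a scalar in $[1/C_2,C_2]$, where $C_2$ depends only on $\rho$.*

*Proof.* Let $C_3\ge1$ bound all $\|\Sigma_\nu\|$ in Lemma F.1. We argue by induction on $j$, assuming for the earlier indices that $0\prec S_i\preceq2C_3I$ and $\tau_i\in[1/2,2]$. Below, $O(\cdot)$ refers to operator norm, with constants independent of $K$.

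Consider the layer trained on top of $\widehat F_i$, and let $X_i$ have its $k$ inputs as columns. Then $H=\widehat F_iX_i/\sqrt{d\tau_i}$. Lemma A.2, after rescaling, gives
$$H^\top H=I+O(K^{-1/2}),\qquad N=O(K^{-1/2}).$$
By (8), $P=I+H\Omega H^\top$ with $\Omega=\operatorname{diag}(\psi)+O(K^{-1/2})$. Since $2\psi+\psi^2=\rho$,
$$P^\top P=I+H\Xi H^\top,\qquad\Xi=\Omega+\Omega^\top+\Omega^\top H^\top H\Omega=\operatorname{diag}(\rho)+O(K^{-1/2}).$$
As $\inf\rho>-1$, the Woodbury identity applies for large $K$:
$$(P^\top P)^{-1}=I-H\Xi(I+H^\top H\Xi)^{-1}H^\top=I-H\big(\operatorname{diag}(\phi)+O(K^{-1/2})\big)H^\top.$$
Multiply by $\widehat F_i^{-1}$ on the left and by its transpose on the right, and sum over $i<j$. This gives
$$S_j^{-1}=M_{jk}+E_j,\qquad E_j=\frac1d\sum_{i<j}X_iZ_iX_i^\top,\qquad\|Z_i\|\le C\big(K^{-1/2}+|\tau_i-1|\big).$$

The errors do not add up in operator norm. Indeed, $E_j=XZX^\top/d$, where $X=[X_0,\dots,X_{j-1}]$ and $Z$ is block diagonal. W.h.p. $\|X\|^2\le Cd$ and $\|X_i\|_F^2\le Cd^2/K$. Writing $\|\cdot\|_*$ for the nuclear norm,
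$$\|E_j\|\le C\max_{i<j}\|Z_i\|,\qquad\frac{\|E_j\|_*}d\le\frac CK\sum_{i<j}\|Z_i\|.$$
If $\|E_j\|\le1/(2C_3)$, then $0\prec S_j\preceq2C_3I$. The identity $S_j-\Sigma_{jk}=-S_jE_j\Sigma_{jk}$ then gives
$$\|S_j-\Sigma_{jk}\|\le C\|E_j\|,\qquad|\tau_j-1|\le o(1)+\frac CK\sum_{i<j}\big(K^{-1/2}+|\tau_i-1|\big).$$
The discrete Gronwall inequality yields $|\tau_j-1|\le CK^{-1/2}$, and therefore $\|E_{j+1}\|\le CK^{-1/2}$. For large $K$ this closes the induction and proves the first claim.

Finally, $\|P\|_F^2=d+\operatorname{tr}(\Xi H^\top H)$. For large $K$, the trace has absolute value at most $k(1+\sup|\rho|)$. Since $Kk\le d/\mu$, all partial products of the factors $\sqrt d/\|P\|_F$ are bounded above and below in terms of $\rho$ alone. ∎

### F.3 End of the proof

By Lemma F.2, the first $K$ learning rates are bounded. Let $F$ be the product of these $K$ trained layers. Lemmas F.1 and F.2 give, w.h.p. and for large $K$,
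$$D(F)\le\frac{C_4\,d}{R(t_0)},\qquad q(F)\ge\frac{R(t_0)}{R(t_0)/m_\rho^2+1/g_0}-\frac{C(\rho,t_0)}{\sqrt K},$$
where $C_4$ depends only on $\rho$.

Fix an admissible $T$ and a small $\varepsilon'>0$. Let $C_1$ be the constant of Lemma C.2 for $T$, $\varepsilon'$ and $q_0=m_\rho^2/2$. Since $R(t_0)\to\infty$ as $t_0\uparrow1/\mu$, we can choose first $t_0$ and then $K$ so that
$$D(F)\le d/C_1,\qquad q(F)\ge(1-\varepsilon')m_\rho^2.$$
Apply Lemma C.2 with $j=\log^*d$, for which $\Lambda_j=1$. We obtain $m^2\ge(1-\varepsilon')^2m_\rho^2$, using at most $K+\log^*d$ layers and $(1/\mu+\varepsilon')d$ samples. Any remaining layers stay untrained.

It remains to choose $\rho$. Take $\alpha'\in(\alpha_c,\alpha)$ and a truncation level $A$, and set
$$\rho=\frac{\alpha_c}{\alpha'}\Big(\min(1+\zeta,A)-\mathbb E\min(1+\zeta,A)\Big).$$
This function is bounded and centered. Since $1+\zeta$ is nonnegative with mean one, $\rho\ge-\alpha_c/\alpha'>-1$. All moments of $\zeta$ are finite, so as $A\to\infty$,
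$$\mu\to\frac1{\alpha'},\qquad\sigma^2\to\frac{\alpha_c}{\alpha'^2},\qquad\kappa\to\frac{\alpha_c+\alpha_c^2\,\mathbb E[\zeta^3]}{\alpha'^2}.$$
For large $A$ we therefore have $\mu>\sigma^2$ and $1/\mu<\alpha$, and
$$m_\rho^2\to\frac{\alpha'-\alpha_c}{\alpha'+\alpha_c^2\,\mathbb E[\zeta^3]}.$$
Taking $\alpha'$ close to $\alpha$, then $A$ large, and then $\varepsilon'$ small proves (6). ∎
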